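# Minmax regret solutions from deviation intervals: sharp fixing rules and random spanning trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known general preprocessing rules for minmax regret problems with interval weights check only whether an endpoint of an element's deviation interval is zero. We ask what a positive deviation says about minmax regret solutions. We show that every optimal minmax regret solution is possibly optimal for certain subintervals of the weights, obtained by a reflection. It follows that an element belongs to all such solutions if its maximal deviation is less than half the width of its interval, and the constant one half is best possible.

For matroids this gives a polynomial algorithm that returns a base and may certify its optimality. We analyze it for independent random intervals, with lower bound $l$ uniform on $[0,1]$ and upper bound uniform on $[l,b]$, where $b\ge1$ is fixed. On a complete graph with $n$ nodes it runs in $O(n^2)$ time, and it finds and certifies the minmax regret spanning tree with probability $1-O(\sqrt{\log n/n})$. In the same model, the usual upper bound heuristic is exact with probability tending to $e^{-\zeta(3)/b}$.

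*Keywords:* Minmax regret; Deviation interval; Preprocessing; Spanning tree; Probabilistic analysis

## 1 Introduction

When the weights in a combinatorial optimization problem are only known to lie in intervals, a common choice is a solution of minimal maximal regret. Such a solution is usually hard to find. For MINIMUM SPANNING TREE the problem is NP-hard [1, 2] and has no polynomial approximation scheme unless P = NP [17]. An optimal solution for the midpoint weights gives a 2-approximation [14].

Exact methods therefore start by reducing the instance. An element that is never optimal can be removed, and an element that is always optimal can be fixed. Rules of this kind were introduced for spanning trees in [21] and for paths in [11]. Further tests for paths appear in [4], and [8] gives a recent account of the subject. Kasperski and Zieliński [16] proved both rules for an arbitrary problem. They also attached to each element a *deviation interval*, which shows how far from optimality the element can be. The two rules apply exactly when the lower endpoint of this interval is positive or its upper endpoint is zero.

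In this paper we ask what the *size* of the deviation says about optimal minmax regret solutions. The answer rests on the threshold of an element, that is, the weight at which it ceases to be optimal. Restrict the range of each threshold to the weight interval and reflect it about the midpoint. We prove that every optimal minmax regret solution is possibly optimal for the resulting intervals. This strengthens both rules for every problem, and it extends [16, Theorem 1] from zero deviations to deviations up to half the width. We also determine exactly what the weight interval and the threshold range of an element imply about the cost of including it.

The gain can be large. Consider spanning trees of a complete graph with $n$ nodes and uniformly random intervals of the type used for the experiments in [21]. The known rules keep $\Omega(n^{3/2})$ edges on average. One reflection keeps at most $2(n-1)$ on average. After a second one, with probability tending to 1, only the optimal tree remains. It is the minimum spanning tree for the weights

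$$\min\{\text{upper bound},\ \text{lower bound}+\text{maximal deviation}\}.$$

Under the same distribution this extends to matroids of rank $r$ with $k$ disjoint bases, provided that $r\sqrt{\ln k}/k^{3/2}\to0$. The exponent $3/2$ cannot be improved. Random instances have been studied experimentally (see, e.g. [13, 21]), but we know of no earlier proof that they can be solved exactly in polynomial time with high probability.

Section 2 recalls thresholds. Section 3 contains the results valid for every problem. Section 4 treats matroids with random intervals, and Section 5 gives a consequence for fuzzy weights.

## 2 Deterministic combinatorial optimization problem

Let $E$ be a finite set and let $\Phi\subseteq2^E$ be the set of feasible solutions. For $\mathbf w\in\mathbb R^E$ and $A\subseteq E$, put $F(A,\mathbf w)=\sum_{e\in A}w_e$ and $F^*(\mathbf w)=\min_{X\in\Phi}F(X,\mathbf w)$. Let $\Phi_f$ consist of the solutions containing $f$. We assume that $\emptyset\ne\Phi_f\ne\Phi$ for all $f$, since the other elements do not affect any comparison of solutions. We write $x^+=\max\{x,0\}$.

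The *deviations* of a solution $X$ and an element $f$ are
$$\delta_X(\mathbf w)=F(X,\mathbf w)-F^*(\mathbf w),\qquad \delta_f(\mathbf w)=\min_{Y\in\Phi_f}\delta_Y(\mathbf w).$$
An element is *optimal* if its deviation is zero. The *threshold* of $f$ (see, e.g. [10, 18]) is
$$\theta_f(\mathbf w)=\min_{Y\in\Phi\setminus\Phi_f}F(Y,\mathbf w)-\min_{Y\in\Phi_f}F(Y\setminus\{f\},\mathbf w).$$
It does not depend on $w_f$. Directly from the definition,
$$\delta_f(\mathbf w)=(w_f-\theta_f(\mathbf w))^+,\tag{1}$$
$$F^*(\mathbf w)=\min_{Y\in\Phi_f}F(Y\setminus\{f\},\mathbf w)+\min\{w_f,\theta_f(\mathbf w)\}.\tag{2}$$

The problem is *matroidal* if $\Phi$ is the set of bases of a matroid. In this case the greedy algorithm shows that
$$\theta_f(\mathbf w)=\min\{t:\ \{e\ne f: w_e\le t\}\text{ spans }f\}.\tag{3}$$
Thus, for matroids, $\theta_f$ is nondecreasing in every weight and positively homogeneous.

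## 3 Interval combinatorial optimization problem

Each element now has a weight interval $W_e=[l_e,u_e]$, $l_e\ge0$, with width $d_e=u_e-l_e$ and midpoint $m_e$. The vectors in $\Gamma=\prod_eW_e$ are called *configurations*. The configuration $\mathbf w_A^+$ equals $u_e$ on $A$ and $l_e$ elsewhere. We write $\mathbf l=\mathbf w_\emptyset^+$ and $\mathbf u=\mathbf w_E^+$. A solution or an element is *possibly* (*necessarily*) *optimal* if it is optimal under some (every) configuration.

A bar below or above a quantity denotes its minimum or maximum over $\Gamma$. The *maximal regret* of $X$ is $\overline\delta_X$, and it is well known that $\overline\delta_X=\delta_X(\mathbf w_X^+)$ [16]. An *optimal minmax regret solution* minimizes $\overline\delta_X$, and OPT denotes the minimum. By (1), the deviation interval of $f$ is
$$[\underline\delta_f,\overline\delta_f]=\big[(l_f-\overline\theta_f)^+,\ (u_f-\underline\theta_f)^+\big].\tag{4}$$

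### 3.1 Reflected intervals and optimal minmax regret solutions

For a real $t$, take the point of $W_f$ nearest to $t$ and reflect it about $m_f$. The result is
$$\rho_f(t)=\min\{u_f,\ l_f+(u_f-t)^+\}=\max\{l_f,\ u_f-(t-l_f)^+\}.\tag{5}$$
The function $\rho_f$ is nonincreasing and takes values in $W_f$.

For $K\subseteq E$, let $\overline\theta_f^K$ be the maximum of $\theta_f$ over the configurations that equal $l_e$ outside $K$. The *reflected intervals* are $V_f^K=[a_f^K,c_f]\subseteq W_f$, where
$$a_f^K=\rho_f(\overline\theta_f^K),\qquad c_f=\rho_f(\underline\theta_f)=\min\{u_f,\ l_f+\overline\delta_f\}.\tag{6}$$
We call $\mathbf c=(c_f)_{f\in E}$ the *deviation configuration*.

The next proposition bounds the first differences of the regret, viewed as a set function. Fixing variables by means of such bounds is a standard device in pseudo-Boolean optimization [3].

**Proposition 1.** *Let $X\in\Phi$ and $X\subseteq K$. Let $\mathbf v$ equal $a_e^K$ on $X$ and $c_e$ elsewhere. Then, for every $Y\in\Phi$,*
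$$\overline\delta_Y-\overline\delta_X\le F(Y,\mathbf v)-F(X,\mathbf v).$$

*Proof.* For every $A\subseteq E$, feasible or not, put $R(A)=F(A,\mathbf u)-F^*(\mathbf w_A^+)$. On $\Phi$ this is the maximal regret. Let $f\notin A$ and $t=\theta_f(\mathbf w_A^+)$. By (2),
$$R(A\cup\{f\})-R(A)=u_f-\min\{u_f,t\}+\min\{l_f,t\}=\rho_f(t).$$
This difference is always at most $c_f$. If $A\subseteq K$, it is also at least $a_f^K$.

Starting from $X$, remove the elements of $X\setminus Y$ one by one. All the sets met lie in $K$, so $R$ decreases by at least $\sum_{f\in X\setminus Y}a_f^K$. Then add the elements of $Y\setminus X$, which increases $R$ by at most $\sum_{f\in Y\setminus X}c_f$. □

If $X$ minimizes the maximal regret, the left-hand side is nonnegative for every $Y$. Hence $X$ is optimal under $\mathbf v$, and we obtain the following theorem.

**Theorem 1.** *Every optimal minmax regret solution contained in $K$ is possibly optimal for the reflected intervals $V_e^K$, $e\in E$.*

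For example, suppose that one of two elements with intervals $[0,10]$ and $[6,12]$ must be chosen. Both are possibly optimal and neither is necessarily optimal. The reflected intervals for $K=E$ are $[0,4]$ and $[8,12]$, so only the first element remains.

Theorem 1 can be iterated. Put $K_0=E$, and let $K_{i+1}$ consist of the elements of $K_i$ that are possibly optimal for the intervals $V_e^{K_i}$. By induction, each $K_i$ contains all optimal minmax regret solutions. It also contains all solutions optimal under $\mathbf c$, because $c_e\in V_e^K$ for every $K$.

### 3.2 Elements of optimal minmax regret solutions

Whether $f$ should be used is decided by the sign of
$$D_f=\min_{X\in\Phi_f}\overline\delta_X-\min_{X\in\Phi\setminus\Phi_f}\overline\delta_X.$$
Put $h_f(t)=\rho_f(t)-t=(u_f-t)^+-(t-l_f)^+$. This function is continuous and strictly decreasing, and $h_f(m_f)=0$.

**Theorem 2.** *For every element $f$,*
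$$h_f(\overline\theta_f)\le D_f\le h_f(\underline\theta_f).$$
*In particular:*

*(i) if $m_f<\underline\theta_f$, then $f$ belongs to every optimal minmax regret solution; this is the case whenever $\overline\delta_f<d_f/2$;*

*(ii) if $m_f>\overline\theta_f$, then $f$ belongs to no optimal minmax regret solution.*

*Proof.* Let $X$ minimize the maximal regret over $\Phi\setminus\Phi_f$. Take $\mathbf v\in\Gamma$ from Proposition 1 with $K=E$, and let $Y$ minimize $F(\cdot,\mathbf v)$ over $\Phi_f$. Then
$$D_f\le F(Y,\mathbf v)-F(X,\mathbf v)\le v_f-\theta_f(\mathbf v)\le c_f-\underline\theta_f=h_f(\underline\theta_f).$$
Exchanging the roles of $\Phi_f$ and $\Phi\setminus\Phi_f$ gives
$$-D_f\le\theta_f(\mathbf v)-v_f\le\overline\theta_f-a_f^E=-h_f(\overline\theta_f).$$
Statements (i) and (ii) follow from the sign of $h_f$ and from (4). □

The known rules require $u_f\le\underline\theta_f$ or $l_f>\overline\theta_f$. Apart from ties, Theorem 2 allows the interval of the tested element to be replaced by its midpoint.

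It is shown in [16, Theorem 1] that, if all intervals are nondegenerate, some optimal minmax regret solution contains all elements with $\overline\delta_f=0$. We now extend this result to positive deviations.

**Theorem 3.** *Let $S\subseteq E$ satisfy $\overline\delta_f<d_f$ for all $f\in S$. Then there is a solution $X\supseteq S$ such that*
$$\overline\delta_X\le\mathrm{OPT}+\sum_{f\in S}(2\overline\delta_f-d_f)^+.\tag{7}$$
*In particular, some optimal minmax regret solution contains all elements with $d_f>0$ and $\overline\delta_f\le d_f/2$.*

*Proof.* For $f\in S$ put $\eta_f=(2\overline\delta_f-d_f)^++\epsilon$, where $\epsilon>0$ is small enough that $\eta_f<d_f$. Decrease $u_f$ by $\eta_f$ for all $f\in S$. The set of configurations shrinks, so no minimal threshold decreases and no maximal regret increases. By (4), the new midpoint of $f\in S$ satisfies
$$u_f-\tfrac12(d_f+\eta_f)<u_f-\overline\delta_f\le\underline\theta_f.$$
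By Theorem 2(i), an optimal minmax regret solution $X$ of the new instance contains $S$. Its maximal regret in that instance is at most OPT.

Every $\mathbf w\in\Gamma$ arises from a new configuration by raising the weight of each $f\in S$ by at most $\eta_f$. This does not decrease $F^*$, so $\overline\delta_X\le\mathrm{OPT}+\sum_{f\in S}\eta_f$. Since $\Phi$ is finite, letting $\epsilon\to0$ proves (7). □

The bound (7) is attained. Put each $f\in S$ in parallel with an edge of precise weight $t_f\in(l_f,u_f]$, connect these pairs in series, and let $\Phi$ be the set of spanning trees. Then $\overline\delta_f=u_f-t_f$. A pair contributes $\overline\delta_f$ to the maximal regret if $f$ is chosen, and $d_f-\overline\delta_f$ otherwise. The strict inequality in the hypothesis is also needed: two parallel edges with intervals $[0,1]$ have $\overline\delta_f=d_f$ and lie in no common tree.

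In fact, nothing more than Theorem 2 can be deduced about $D_f$ from $W_f$ and the threshold range.

**Theorem 4.** *Let $0\le l\le u$ and $\alpha\le\gamma\le\beta$. There is an instance of* SHORTEST PATH *in an acyclic digraph with an arc $f$ such that $W_f=[l,u]$, $[\underline\theta_f,\overline\theta_f]=[\alpha,\beta]$ and $D_f=h_f(\gamma)$.*

*Proof.* Put $(\gamma_0,\gamma_1,\gamma_2)=(\gamma,\alpha,\beta)$ and $C=|\alpha|$, and let $M$ be sufficiently large. The nodes are the source $s$, the sink $t$, and $v_0,v_1,v_2,p$. The arcs are:

- two parallel arcs $(s,v_0)$ with intervals $[0,2M]$;
- $(s,v_1)$ and $(s,v_2)$ with intervals $[M,3M]$;
- $(v_i,t)$ of precise weight $C+\gamma_i$ and $(v_i,p)$ of precise weight $C$, for $i=0,1,2$;
- $f=(p,t)$ with interval $[l,u]$.

Let $x_i$ be the smallest weight of an arc $(s,v_i)$ under $\mathbf w$. Then
$$\theta_f(\mathbf w)=\min_i(x_i+\gamma_i)-\min_ix_i\in[\alpha,\beta].$$
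The two endpoints are attained by setting $x_1=M$ or $x_2=M$, with the other arcs leaving $s$ at their upper bounds.

Consider a path $X$ through $v_0$. Under $\mathbf w_X^+$ a shortest path starts with the other arc $(s,v_0)$, which has weight 0. Hence $\overline\delta_X=2M+(u-\gamma)^+$ if $f\in X$, and $\overline\delta_X=2M+(\gamma-l)^+$ otherwise. Paths through $v_1$ or $v_2$ have maximal regret at least $3M-O(1)$, so they do not affect $D_f$. □

The rules remain valid if $\underline\theta_f$ is replaced by a lower estimate and $\overline\theta_f$ by an upper estimate. This matters because computing $\underline\delta_f$, and hence $\overline\theta_f$, is NP-hard for paths, assignments and $s$–$t$ cuts [16]. For paths in acyclic digraphs $\overline\delta_f$ is polynomially computable [6, 16], so the test in Theorem 3 is efficient there.

## 4 Matroidal problem with random intervals

Let $\Phi$ be the set of bases of a matroid of rank $r$. By (3), $\underline\theta_f=\theta_f(\mathbf l)$ and $\overline\theta_f^K=\theta_f(\mathbf w_K^+)$. This is the monotonicity behind the optimality tests of [15, 21]. Putting $g_f=(\theta_f(\mathbf l)-l_f)^+$, we get
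$$c_f=\max\{l_f,\ u_f-g_f\},\qquad K_{i+1}=\{f\in K_i:\ \rho_f(\theta_f(\mathbf w_{K_i}^+))\le\theta_f(\mathbf c)\}.\tag{8}$$
In particular, $f\in K_1$ implies $\rho_f(\theta_f(\mathbf u))\le\theta_f(\mathbf u)$, that is,
$$m_f\le\theta_f(\mathbf u)\quad\text{for all }f\in K_1.\tag{9}$$

Consider the following algorithm.

**Algorithm REFLECT.** Compute $\mathbf c$, a minimum base $B$ under $\mathbf c$, and the sets $K_1,K_2$. Return $B$, and certify it if $K_2=B$.

By Theorem 1, on every instance a certified base is the unique optimal minmax regret solution. The algorithm needs the thresholds under only four configurations: $\mathbf l$, $\mathbf u$, $\mathbf c$ and $\mathbf w_{K_1}^+$. It runs in polynomial time given an independence oracle.

Throughout this section $b\ge1$ is fixed and the intervals are independent. The bound $l_e$ is uniform on $[0,1]$ and, given $l_e$, the bound $u_e$ is uniform on $[l_e,b]$. For $x\in[0,1]$ we have $\Pr(u_e\le x\mid l_e)=(x-l_e)^+/(b-l_e)$, so
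$$\Pr(u_e\le x\mid l_e)\le\frac xb,\qquad \frac{x^2}{2b}\le\Pr(u_e\le x)\le x^2.\tag{10}$$
Each $c_e$ equals $l_e$ or $u_e-g_e$, where $g_e$ depends only on $\mathbf l$. Hence each of $\mathbf l,\mathbf u,\mathbf c$ almost surely has distinct entries, and so has a unique minimum base.

### 4.1 The probability of a certificate

The first reflection is effective in every matroid.

**Proposition 2.** $\mathbb E|K_1|\le2r$.

*Proof.* Condition on $l_f$ and on all the other intervals. This fixes $x=\theta_f(\mathbf u)-l_f$, while $d_f$ is uniform on $[0,b-l_f]$. Thus $\Pr(d_f\le2x)\le2\Pr(d_f\le x)$, and (9) gives $\Pr(f\in K_1)\le2\Pr(u_f\le\theta_f(\mathbf u))$. Almost surely, exactly $r$ elements satisfy $u_f\le\theta_f(\mathbf u)$. □

For the second reflection we need a standard sampling estimate (cf. [12]).

**Proposition 3.** *Suppose that a matroid of rank $r$ has $k$ disjoint bases. Let $A$ contain each element independently with probability $p$. Then $\mathbb E(r-\operatorname{rank}A)\le r(1-p)^k$.*

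*Proof.* Expose the $k$ bases in turn. Suppose that the elements selected so far have rank $r-j$. A maximal independent subset of them extends to a base by $j$ elements of the next base. Each of these is selected with probability $p$. So the conditional expectation of the new deficiency is at most $(1-p)j$. □

We now prove the main result. Its proof conditions on all data but one weight, as in the isolating lemma [18]. It also uses an identity for Vickrey payments from [5, 10], whose short proof is included.

**Theorem 5.** *Suppose that the matroid has $k\ge2$ disjoint bases, where $k\ge48b\ln k$. With probability at least*
$$1-\frac{43\,r\sqrt{\ln k}}{k^{3/2}},$$
*the minimum base for the weights $\min\{u_e,l_e+\overline\delta_e\}$ is the unique optimal minmax regret solution, and* REFLECT *certifies it.*

*Proof.* Put $\tau=\sqrt{3b\ln k/k}\le1/4$. Let $\mathcal A$ be the event that $\{e:u_e\le\tau\}$ has rank $r$. By (10) and Proposition 3,
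$$\Pr(\text{not }\mathcal A)\le r\exp\left(-\frac{k\tau^2}{2b}\right)=rk^{-3/2}.\tag{11}$$
On $\mathcal A$, every $f$ with $u_f>\tau$ has $\theta_f(\mathbf u)\le\tau$. Since $u_f\le2m_f$, (9) shows that $u_f\le2\tau$ for all $f\in K_1$.

Define $z_e=1$ if $u_e\le2\tau$, and $z_e=l_e$ otherwise. The variables $z_e$ are independent and $l_e\le z_e\le1$. On $\mathcal A$ we also have $\mathbf w_{K_1}^+\le\mathbf z$. Put $g'_f=(\theta_f(\mathbf z)-l_f)^+\ge g_f$.

Suppose that $\mathcal A$ holds and $f\in K_2\setminus B$. By (5), (8) and the uniqueness of $B$,
$$\max\{l_f,u_f-g_f'\}=\rho_f(\theta_f(\mathbf z))\le\theta_f(\mathbf c)<c_f.$$
In particular $c_f>l_f$, so $c_f=u_f-g_f$. Also $l_f\le2\tau\le1/2$. Therefore the following event occurs:
$$\mathcal E_f:\qquad l_f\le\tfrac12\quad\text{and}\quad\theta_f(\mathbf c)+g_f<u_f\le\theta_f(\mathbf c)+g_f'.$$
By (8), $c_e$ depends only on $\mathbf l$ and $u_e$. So $\theta_f(\mathbf c)$, $g_f$ and $g_f'$ are all determined by $\mathbf l$ and $(u_e)_{e\ne f}$. Given these data with $l_f\le1/2$, the density of $u_f$ is at most $1/(b-1/2)\le2/b$. Hence
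$$\Pr(\mathcal E_f)\le\frac2b\,\mathbb E(g_f'-g_f).\tag{12}$$

The thresholds $\theta_f(\mathbf l)$ and $\theta_f(\mathbf z)$ lie in $[0,1]$ and are independent of $l_f$. Integrating over $l_f$ gives
$$\mathbb Eg_f=\tfrac12\mathbb E\,\theta_f(\mathbf l)^2,\qquad\mathbb Eg_f'=\tfrac12\mathbb E\,\theta_f(\mathbf z)^2.$$
Let $q=2\tau/b\le1/2$. By (10), $\Pr(z_e\le x)\ge(1-q)x$ for $x\in[0,1]$. As $z_e\le1$, the variable $z_e$ is stochastically dominated by $l_e/(1-q)$. The coordinates are independent, and $\theta_f$ is monotone and homogeneous. It follows that
$$\mathbb Eg_f'\le(1-q)^{-2}\,\mathbb Eg_f\le(1+6q)\,\mathbb Eg_f.\tag{13}$$

The element $f$ contributes $l_f$ to $F^*(\mathbf l)$ when $l_f\le\theta_f(\mathbf l)$, and nothing otherwise. Its expected contribution is thus $\frac12\mathbb E\,\theta_f(\mathbf l)^2=\mathbb Eg_f$. The greedy algorithm and Proposition 3 now yield
$$\sum_f\mathbb Eg_f=\mathbb EF^*(\mathbf l)=\int_0^1\mathbb E\big(r-\operatorname{rank}\{e:l_e\le x\}\big)\,dx\le\frac r{k+1}.\tag{14}$$
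Combining (12)–(14), we get
$$\sum_f\Pr(\mathcal E_f)\le\frac{24\tau r}{b^2k}\le\frac{42\,r\sqrt{\ln k}}{k^{3/2}}.$$
If $\mathcal A$ holds and no $\mathcal E_f$ does, then $K_2=B$. The hypothesis implies $\ln k\ge1$, so adding (11) completes the proof. □

Thus slightly more than $r^{2/3}$ disjoint bases suffice. The next theorem shows that, for the configuration $\mathbf c$, this is best possible up to a logarithmic factor.

**Theorem 6.** *For all sufficiently large $k$ and every even $r\ge2$, there is a matroid of rank $r$ with $k$ disjoint bases in which $B$ is an optimal minmax regret solution with probability at most $\exp(-r/(400b^2k^{3/2}))$.*

*Proof.* Take $r/2$ disjoint blocks of $2k$ elements, and let a base contain two elements of each block. Thresholds are computed within blocks, and maximal regrets add over blocks. By independence, it suffices to show that $B$ is not optimal in a given block with probability at least $1/(200b^2k^{3/2})$.

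Number the elements of the block so that $l_1<l_2<\cdots$. Put $x=k^{-1/2}/10$, $y=k^{-1/4}$ and $t=\min_{j\ge3}u_j$. Consider the event
$$l_4-l_3\ge1/k,\qquad t\ge x,\qquad l_4\le x/2,\qquad t\le y<u_3.\tag{15}$$
The first condition has probability $(1-1/k)^{2k}\to e^{-2}$. By (10), the second fails with probability at most $2kx^2=0.02$. The remaining conditions hold with probability tending to 1. Indeed, $\Pr(u_3\le y)\le y$, and the numbers of elements with $l_e\le x/2$ and with $u_e\le y$ are binomial with means tending to infinity. So (15) has probability at least $0.1$ for large $k$.

Condition on values of $\mathbf l$ and $(u_j)_{j\ge3}$ satisfying (15). With probability at least $\frac x{2b}\cdot\frac1{bk}$ we also have
$$x/2<u_1<x,\qquad t+l_3-l_2<u_2<t+l_4-l_2.$$
Since $g_2=l_3-l_2$ and $g_j=0$ for $j\ge3$, we get $c_1<t<c_2$ and $c_j=u_j$ for $j\ge3$. Hence $B$ selects $\{1,j\}$, where $u_j=t$ and $j\ge4$. All of $u_1,u_2,t$ exceed $l_4$, so within the block
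$$\overline\delta_{\{1,2\}}=u_1+u_2-l_3-l_4<u_1+t-l_2-l_3=\overline\delta_{\{1,j\}}.$$
The total probability is at least $0.1\,x/(2b^2k)=1/(200b^2k^{3/2})$. □

### 4.2 The minimum spanning tree problem

A complete graph with $n$ nodes has $\lfloor n/2\rfloor$ edge-disjoint spanning trees. All its thresholds under a given configuration can be found in $O(n^2)$ time, by Prim's algorithm followed by sensitivity analysis [20]. Theorem 5 therefore gives the following result.

**Corollary 1.** *On a complete graph with $n$ nodes and the random intervals above,* REFLECT *runs in $O(n^2)$ time. It finds and certifies the optimal minmax regret spanning tree with probability $1-O(\sqrt{\log n/n})$.*

Every $2k$-edge-connected graph has $k$ edge-disjoint spanning trees [19]. So the success probability also tends to 1 for all graphs of edge connectivity at least $n^{2/3}\ln n$.

The known rules keep far more of the complete graph. An edge $f$ is possibly optimal if $l_f\le n^{-1/2}$ and all the other edges at a fixed endpoint of $f$ have $u_e>n^{-1/2}$. By (10), this has probability at least $n^{-1/2}(1-1/n)^{n-2}$. Thus $\Omega(n^{3/2})$ edges are possibly optimal on average.

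We next compare $B$ with the minimum spanning tree $T$ under $\mathbf u$, a commonly used heuristic solution (see, e.g. [13]). We need two known results for complete graphs with independent weights $l_e$ uniform on $[0,1]$. First, $F^*(\mathbf l)\to\zeta(3)=\sum_{i\ge1}i^{-3}$ in probability [7]. Second, the Vickrey cost $F^*(\mathbf l)+\sum_fg_f$ has mean tending to $2\zeta(3)$ [5] and variance $O(1/n)$ [10, Example 9.1]. Together they give
$$\sum_fg_f\to\zeta(3)\quad\text{in probability}.\tag{16}$$

**Theorem 7.** *On a complete graph with $n$ nodes and the random intervals above, the probability that $T$ is an optimal minmax regret solution tends to $e^{-\zeta(3)/b}$ as $n\to\infty$.*

*Proof.* By Corollary 1, it suffices to find the limit of $\Pr(T=B)$. Put $\eta=n^{-9/10}$ and $\tau=n^{-1/4}$. Let $t_f=\theta_f(\mathbf u)$, and let $e(f)\ne f$ be the edge with $u_{e(f)}=t_f$. For $f\notin T$, this is the heaviest edge on the path $P_f$ of $T$ joining the endpoints of $f$. Call $f$ *exceptional* if $l_f\le\eta$ and either $f\in T$ or $l_{e(f)}\le\eta$.

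We first show that the following hold with probability tending to 1:

(a) $\theta_e(\mathbf l)\le\eta$ for every edge $e$;

(b) $u_e\le\tau$ for every $e\in T$;

(c) at most $n^{0.88}$ edges are exceptional.

For (a), apply Proposition 3 to the graph without $e$ and sum over $e$. For (b), use Proposition 3 and (10).

For (c), note that under (b) an exceptional edge of $T$ has $l_f\le\eta$ and $u_f\le\tau$. The expected number of edges with these two properties is at most $n^2\eta\tau=n^{0.85}$.

To count the other exceptional edges, put $x=n^{-2/3}$. If $t_f\le x$, then some edge at a fixed endpoint of $f$ has $u_e\le x$. So $\Pr(t_f\le x)\le nx^2$. Given $\mathbf u$, the density of $l_e$ is proportional to $1/(b-l_e)$ on $[0,\min\{1,u_e\}]$, and is thus nondecreasing. Hence $\Pr(l_e\le\eta\mid\mathbf u)\le\eta/x$ whenever $u_e>x$. The edge $e(f)$ and its interval are independent of $W_f$. Therefore the expected number of edges with $l_f\le\eta$ and $l_{e(f)}\le\eta$ is at most
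$$n^2\eta\,(nx^2+\eta/x)=O(n^{13/15}).$$
Markov's inequality gives (c).

Now condition on $\mathbf l$, $T$ and $(u_e)_{e\in T}$. These data determine whether (a)–(c) hold, and we assume that they do. For $f\notin T$ they also determine $t_f\le\tau$ and $s_f=\max_{e\in P_f}c_e\le t_f$. The bounds $u_f$, $f\notin T$, are conditionally independent and uniform on $[\max\{l_f,t_f\},b]$.

We have $T=B$ if and only if $c_f\ge s_f$ for all $f\notin T$. By (8), this has conditional probability $\prod_{f\notin T}(1-p_f)$, where $p_f$ is the conditional probability of the event
$$l_f<s_f\quad\text{and}\quad u_f<s_f+g_f.$$
Since $s_f\le t_f$, we have $p_f\le g_f/(b-\tau)$. Moreover, $g_f\le\eta$ by (a).

Suppose that $g_f>0$ and $f$ is not exceptional. Then $l_f<\eta$, so $f\notin T$ and $l_{e(f)}>\eta$. By (a), $g_{e(f)}=0$, which gives $s_f=t_f>l_f$. For large $n$ we have $\tau+\eta\le b$, and hence $p_f=g_f/(b-t_f)\ge g_f/b$. Consequently,
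$$\frac1b\Big(\sum_fg_f-\eta\,n^{0.88}\Big)\le\sum_{f\notin T}p_f\le\frac1{b-\tau}\sum_fg_f.$$
By (16), $\sum p_f\to\zeta(3)/b$ in probability, while $\max p_f\to0$. So the product tends to $e^{-\zeta(3)/b}$ in probability. Bounded convergence completes the proof. □

For $b=1$ the limit is about $0.30$. Replacing the upper bounds by the deviation configuration raises it to 1.

## 5 Fuzzy combinatorial optimization problem

Suppose that the weights are fuzzy intervals with bounded supports. Their $\lambda$-cuts, $\lambda\in[0,1]$, define nested interval problems, whose data we mark with a superscript $\lambda$. Let $\widetilde G$ be a fuzzy goal for the deviation, and let $\mu_{\widetilde G}^{-1}$ be the pseudo-inverse of its membership function. By [16, Section 4.2.2], following [9], a *best necessarily soft optimal solution* is one that minimizes
$$\lambda(X)=\inf\{\lambda\in[0,1]:\ \overline\delta_X^\lambda\le\mu_{\widetilde G}^{-1}(1-\lambda)\},$$
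where $\inf\emptyset=1$.

**Corollary 2.** *Let $S$ consist of the elements with $m_f^\lambda<\underline\theta_f^\lambda$ for all $\lambda$, and let $S'$ consist of those with $m_f^\lambda>\overline\theta_f^\lambda$ for all $\lambda$. For every fuzzy goal, some best necessarily soft optimal solution contains $S$ and avoids $S'$.*

*Proof.* Let $\Psi$ be the set of solutions that contain $S$ and avoid $S'$. By Theorem 2, for every $\lambda$ the set $\Psi$ contains a minimizer of $\overline\delta_X^\lambda$. So whenever some solution satisfies the inequality defining $\lambda(X)$ at a given level, a member of $\Psi$ does too. Thus $\lambda(X)$ has the same minimum over the finite sets $\Psi$ and $\Phi$. □

If the fuzzy weight of $f$ is symmetric, then $m_f^\lambda$ is constant, while the threshold range shrinks as $\lambda$ grows. A single test at $\lambda=0$ then suffices. For instance, $f\in S$ if $\overline\delta_f^0<d_f^0/2$, even when its degree of necessary optimality is zero.

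## 6 Conclusions

The size of an element's deviation gives information about minmax regret solutions that possible and necessary optimality do not. For every problem it yields the reflected intervals and two midpoint rules, which are the strongest rules based on the weight interval and the threshold range of one element. For matroids with sufficiently many disjoint bases and uniformly random intervals, the deviation configuration gives the exact solution with high probability.

The probabilistic results concern the stated distribution, and they do not bound the expected time of an algorithm that must solve every instance. They also rely on the monotonicity of thresholds, which fails for assignments. It remains open whether a single efficiently computable configuration is exact with high probability for random assignment instances.
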